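# Characterizing the linear multi-step splitting methods that converge under a relative error criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear multi-step splitting method for the inclusion $T_1(x)+\dots+T_n(x)\ni0$ evaluates a resolvent of each $T_i$ once per iteration and updates finitely many stored vectors linearly, with constant coefficients. Among the consistent and controllable methods of this type, we determine those that converge weakly for every solvable maximal monotone problem when a sufficiently small relative error, measured by $\epsilon$-enlargements, is allowed. The number of mappings and the amount of memory are arbitrary. A method has this property if and only if it converges for identity mappings and satisfies a weighted form of A-stability. This in turn holds if and only if it has a quadratic Lyapunov function depending on finitely many iterates. Examples with $n=2$ show that convergence on linear problems is not sufficient and that nonexpansiveness is not necessary. For methods that store only $n-1$ vectors we also characterize convergence with exact resolvents: it is equivalent to convergence on linear problems in $\mathbb R^{2n}$.

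**Key words.** monotone operator – resolvent splitting – linear multi-step method – A-stability – Lyapunov function – relative error criterion

## 1. Introduction

Let $T_1,\dots,T_n$ be maximal monotone mappings on a real Hilbert space $X$, and suppose that we want to solve

$$T_1(x)+\dots+T_n(x)\ni 0 \tag{1}$$

using only the resolvents of the individual mappings. Convex programs with several nonsmooth terms and many variational inequalities take this form. The standard tools are the proximal point algorithm [19] for $n=1$ and the Douglas–Rachford method [11, 7] for $n=2$. We refer to [2] for the basic theory, including the theorems of Minty and Kirszbraun.

For $n=1$, Pennanen and Svaiter [17] proposed using the linear multi-step methods of numerical integration. With a constant step size $c$, these read

$$x^k+cv^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_jcv^{k-j}),\qquad v^k\in T(x^k). \tag{2}$$

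They observed that such a method must be A-stable if it is to work for every $T$. They gave sufficient conditions on the coefficients for weak convergence, both with summable errors and with the relative error criterion of [22]. They also pointed out that the construction leads to splitting methods with any number of free parameters. This raises the question of exactly which parameter values give a convergent method.

We study this question for the following class. A method is given by real matrices $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times n}$, $C\in\mathbb R^{n\times d}$ and a lower triangular $L\in\mathbb R^{n\times n}$ with positive diagonal. Matrices act on powers of $X$ by forming linear combinations of the components.

**Algorithm 1**

0. Choose $\xi^0\in X^d$ and set $k=0$;
1. For $i=1,\dots,n$, find $x_i^k$ and $v_i^k\in T_i(x_i^k)$ such that
$$L_{ii}x_i^k+v_i^k=(C\xi^k)_i-\sum_{j<i}L_{ij}x_j^k;$$
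2. Set $\xi^{k+1}=A\xi^k+Bx^k$, increase $k$ by one and return to 1.

Step 1 takes one resolvent of each $T_i$. Since $\xi^k$ may contain past iterates, the class includes (2). It also includes the frugal resolvent splittings of Ryu [20].

Ryu proved that for $n=2$ and $d=1$ the only method that always converges is the relaxed Douglas–Rachford method. In general one needs $d\ge n-1$ [20, 12]. Many convergent methods have since been found by proving that the iteration is averaged, or Fejér monotone, in a suitable norm [12, 24, 4, 14]. The averaged methods with $d=n-1$ are described in [1]. Sharp parameter ranges are known for particular families; see for example [21]. Semidefinite programming can decide whether a Lyapunov inequality of a prescribed form exists [10, 25]. These results leave open whether a method that fails such tests may still converge.

Our main result, Theorem 1, is a necessary and sufficient condition for convergence, for all $n$ and $d$. It concerns consistent and controllable methods that are required to tolerate some positive relative error; these terms are defined in Section 2. The condition combines convergence for identity mappings with a version of A-stability in which each $T_i$ carries its own frequency-dependent weight. The theorem has two further parts. If a method converges in this sense, then a finite semidefinite program proves it. If it does not, then it either fails for identity mappings or has a periodic orbit in finite dimensions for every positive tolerance.

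For $n=1$ the weight plays no role, in agreement with Dahlquist's equivalence of linear and nonlinear stability [6]. For $n=2$ this is no longer so. We give a method that solves every linear problem but cycles on a nonlinear problem in the plane. We also give one that solves every solvable problem, although no single norm makes it nonexpansive for all problems.

For $d=n-1$ we remove the error tolerance. Theorem 2 shows that Dahlquist's equivalence is then restored, and it extends Ryu's characterization to all $n$. For $d\ge n$ and exact resolvents we obtain a necessary condition and a sufficient condition, but not a characterization.

Frequency-dependent weights, or multipliers, go back to Zames and Falb [26] and, for multi-step methods, to Nevanlinna and Odeh [15]. Our separation argument follows ideas of Megretski and Treil [13] and of Kharitenko and Scherer [9]. The latter proved that a multiplier test is exact for the stability of systems with a slope-restricted gradient nonlinearity, when the dimension is free. Cycles were used as counterexamples in [8].

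The test in [9] is a strict inequality, so multipliers can be approximated freely. For (1) the relevant inequality is always an equality at frequency zero, and uniform approximation does not preserve it. Overcoming this is the main step of our proof.

Section 2 derives multipliers from the absence of cycles, and Section 3 reduces them to finite length. Section 4 contains the main theorem and Section 5 the two examples. Section 6 treats $d=n-1$.

## 2. Approximate iterates and multipliers

The linear part of Algorithm 1 is

$$\xi^{k+1}=A\xi^k+Bx^k,\qquad v^k=C\xi^k-Lx^k. \tag{3}$$

Throughout the paper, methods are assumed to have the following two properties.

- *Consistency.* A pair $(x,v)\in\mathbb R^n\times\mathbb R^n$ is part of a constant solution of (3) if and only if $x_1=\dots=x_n$ and $\sum_iv_i=0$.
- *Controllability.* The matrix $[B,AB,\dots,A^{d-1}B]$ has rank $d$.

The second property says that no part of the memory evolves independently of the mappings. It implies that $[A-I,\ B]$ has rank $d$, so the real constant solutions form an $n$-dimensional space. By consistency, a constant solution is therefore determined linearly by $(x,v)$.

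A *fixed point* is a constant solution $(\xi^*,x^*,v^*)$ in $X$ with $v_i^*\in T_i(x_i^*)$ for all $i$. Fixed points exist exactly when (1) is solvable, and the common value of the $x_i^*$ then solves (1).

Errors will be measured by the enlargement of Burachik, Iusem and Svaiter [5],
$$T^\epsilon(x)=\{v\mid \langle x-y,v-u\rangle\ge-\epsilon\ \text{ whenever }u\in T(y)\}.$$

**Definition 1.** For $\sigma\ge0$, a *$\sigma$-run* is a solution $(\xi^k,x^k,v^k)_{k\ge0}$ of (3) such that

$$v_i^k\in T_i^{\epsilon_k}(x_i^k),\qquad \epsilon_k=\sigma\|\xi^{k+1}-\xi^k\|^2. \tag{4}$$

The method is *$\sigma$-convergent* if every $\sigma$-run converges weakly to a fixed point, for every $X$ and all maximal monotone $T_i$ for which (1) is solvable. It is *robustly convergent* if it is $\sigma$-convergent for some $\sigma>0$. A *$\sigma$-cycle* is a nonconstant periodic $\sigma$-run in a finite-dimensional space, for maximal monotone mappings with $0\in T_i(0)$.

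The $0$-runs are the sequences generated by Algorithm 1. Condition (4) is a relative error criterion of the kind used in [22, 17], with the linear equations kept exact.

If $T_i=I$ for all $i$, the only fixed point is zero and Algorithm 1 becomes $\xi^{k+1}=A_0\xi^k$, where $A_0=A+B(I+L)^{-1}C$. Thus every $0$-convergent method satisfies the condition

$$\text{the spectral radius of }A_0\text{ is less than one.} \tag{5}$$

In terms of $w^k=x^k-v^k$, the system (3) can be written as

$$\xi^{k+1}=A_0\xi^k+B(I+L)^{-1}w^k,\qquad x^k=(I+L)^{-1}(w^k+C\xi^k). \tag{6}$$

We write $z=e^{\mathrm i\theta}$ for $\theta\in\mathbb R$. A *$z$-mode* is a vector $(\xi,x,v)\in\mathbb C^{d+2n}$ with $z\xi=A\xi+Bx$ and $v=C\xi-Lx$.

**Definition 2.** A *multiplier* is an $n$-tuple of functions

$$\psi_i(\theta)=\lambda_{i0}+\sum_{h\ge1}\lambda_{ih}|1-z^h|^2 \tag{7}$$

with nonnegative summable coefficients. It is *normalized* if $\lambda_{i0}=1$ for all $i$. It has *finite length* if only finitely many coefficients are nonzero.

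The condition that takes the place of A-stability is

$$\sum_{i=1}^n\psi_i(\theta)\operatorname{Re}(\overline{x_i}v_i)+\eta|1-z|^2|\xi|^2\le0\quad\text{for all }\theta\text{ and all $z$-modes}. \tag{8}$$

**Lemma 1.** *If $\sigma\ge0$ and there is no $\sigma$-cycle, then (8) holds with $\eta=2\sigma$ for some nonzero multiplier.*

*Proof.* Let $\mathcal I$ be the compact space $\{1,\dots,n\}\times\{1,2,\dots,\infty\}$. Take a solution of (3) in a finite-dimensional space $X$, indexed by $k\in\mathbb Z$ and with finitely many nonzero terms. Put $D=\sum_k\|\xi^{k+1}-\xi^k\|^2$ and
$$f(i,h)=\sum_k\langle x_i^k-x_i^{k-h},v_i^k-v_i^{k-h}\rangle+2\sigma D,\qquad f(i,\infty)=2\sum_k\langle x_i^k,v_i^k\rangle+2\sigma D.$$
Since $f(i,h)=f(i,\infty)$ for large $h$, the function $f$ is continuous on $\mathcal I$. Solutions can be scaled and placed in orthogonal subspaces, so these functions form a convex cone.

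We claim that no such $f$ is everywhere positive. Suppose that one is. Then $D>0$, for otherwise $\xi^k\equiv0$, $v_1^k=-L_{11}x_1^k$ and $f(1,\infty)\le0$.

Let the solution be supported in $\{1,\dots,\ell\}$, and put $N=2\ell$. Replace it by the sum of its translates by multiples of $N$. Set $\hat\xi^k=(\xi^{k+1},\dots,\xi^{k+N})$, and define $\hat x^k,\hat v^k$ in the same way. This is an $N$-periodic solution of (3) in the space $X^N$, and $\|\hat\xi^{k+1}-\hat\xi^k\|^2=D$.

Put $\epsilon=\sigma D$. If $k$ and $l$ are at distance $h\in\{1,\dots,\ell\}$ modulo $N$, then
$$\langle\hat x_i^k-\hat x_i^l,\hat v_i^k-\hat v_i^l\rangle=f(i,h)-2\epsilon>-2\epsilon,\qquad \langle\hat x_i^k,\hat v_i^k\rangle=\tfrac12f(i,\infty)-\epsilon>-\epsilon.$$
Adjoin to $X^N$ orthonormal vectors $e_1,\dots,e_N$ orthogonal to it. The inequalities above show that $(0,0)$ and the $2N$ points
$$(\hat x_i^k,\hat v_i^k)\pm\sqrt\epsilon\,(e_k,e_k),\qquad k=1,\dots,N,$$
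form a monotone set. Let $T_i$ be a maximal monotone extension of this set. If $u\in T_i(y)$, averaging the monotonicity inequalities for the two signs gives
$$\langle\hat x_i^k-y,\hat v_i^k-u\rangle+\epsilon\ge0.$$
Hence $\hat v_i^k\in T_i^\epsilon(\hat x_i^k)$, and we have a $\sigma$-cycle. This proves the claim.

By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $\mathcal I$ with $\int f\,d\mu\le0$ for all $f$ in the cone. Set $\lambda_{i0}=2\mu(i,\infty)$ and $\lambda_{ih}=\mu(i,h)$.

Given a $z$-mode, consider the solution $z^k(\xi,x,v)$ for $0\le k\le N$ in $X=\mathbb C=\mathbb R^2$. By controllability it can be joined to zero at both ends in a fixed number of steps, with terms bounded independently of $N$. Let $f_N$ be the associated function. Then $f_N/N$ is uniformly bounded, and as $N\to\infty$,
$$f_N(i,h)/N\to|1-z^h|^2\operatorname{Re}(\overline{x_i}v_i)+2\sigma|1-z|^2|\xi|^2.$$
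For $h=\infty$, the factor $|1-z^h|^2$ is replaced by $2$. Dominated convergence now gives (8). $\square$

Note that the case $\sigma=0$ gives a necessary condition for convergence with exact resolvents.

## 3. Multipliers of finite length

The multiplier in Lemma 1 may involve infinitely many lags. We shorten it by averaging smooth truncations over many scales.

**Lemma 2.** *Assume (5), and assume that (8) holds for some multiplier and some $\eta>0$. Then there are a normalized multiplier of finite length and an $\eta'>0$ such that*

$$\sum_i\psi_i(\theta)\operatorname{Re}(\overline{x_i}v_i)+\eta'|1-z|^2(|\xi|^2+|x|^2)\le0 \tag{9}$$

*for all $\theta$ and all $z$-modes.*

*Proof.* *Step 1: strengthening the inequality.* Let $\Delta=\operatorname{diag}(t,t^2,\dots,t^n)$. As $t\downarrow0$, the matrix $\Delta L\Delta^{-1}$ tends to the diagonal of $L$. Hence, for small $t$, the matrix $\Gamma=\Delta^2$ makes $\Gamma L+L^{\mathsf T}\Gamma$ positive definite. There are then $c_1,c_2>0$ such that all modes satisfy
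$$\sum_i\Gamma_{ii}\operatorname{Re}(\overline{x_i}v_i)\le c_1|\xi|^2-c_2|x|^2.$$
Adding a small multiple of $(\Gamma_{ii})_i$ to $(\lambda_{i1})_i$ gives (9), with a multiplier that may still be infinite.

By (5) and (6), the $z$-modes are parametrized by $w=x-v\in\mathbb C^n$. The quantities $|w|^2$ and $|\xi|^2+|x|^2$ are comparable, uniformly in $\theta$. Define Hermitian matrices $M_i(\theta)$ by
$$w^{\mathsf H}M_i(\theta)w=\operatorname{Re}(\overline{x_i}v_i).$$
They are smooth and periodic in $\theta$, and $M_i(-\theta)=\overline{M_i(\theta)}$. Up to the value of the positive constant, (9) is equivalent to

$$\sum_i\psi_i(\theta)M_i(\theta)\preceq-\eta|1-z|^2I. \tag{10}$$

*Step 2: behavior at $\theta=0$.* For real $w$, the function $w^{\mathsf T}M_i(\theta)w$ is even. It therefore differs from its value at zero by at most $c_3\theta^2|w|^2$, for some $c_3>0$.

Let $\mathbf 1=(1,\dots,1)$. By consistency, the real $1$-modes have $x=t\mathbf1$ and $\sum_iv_i=0$. Testing (10) with $w=t\mathbf1-v$ gives
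$$t\sum_i\psi_i(\theta)v_i\le\Big(c_3\sum_i\psi_i(\theta)-\frac{4\eta}{\pi^2}\Big)\theta^2|w|^2,\qquad|\theta|\le\pi.$$
The choice $t=1$, $v=0$ and continuity show that $\sum_i\psi_i(0)>0$. Taking $t=\pm1$ and $v$ a difference of two coordinate vectors shows that $\psi_i-\psi_1=O(\theta^2)$.

Thus the $\lambda_{i0}$ are equal and positive, and we may assume that they equal one. By periodicity, the even functions
$$b_i(\theta)=\frac{\psi_i(\theta)-\psi_1(\theta)}{\theta^2}$$
are bounded on $\mathbb R\setminus\{0\}$.

Let $M=\sum_iM_i$. Consistency gives $M(0)=0$. Since $\psi_1\ge1$, (10) gives $M(\theta)\preceq c_4\theta^2I$ for both signs of $\theta$, so $M'(0)=0$. Hence $G(\theta)=M(\theta)/\theta^2$ extends to a bounded, uniformly continuous function on $\mathbb R$. So does $\omega(\theta)=|1-z|^2/\theta^2$. Now (10) reads

$$\psi_1(\theta)G(\theta)+\sum_ib_i(\theta)M_i(\theta)\preceq-\eta\,\omega(\theta)I,\qquad\theta\ne0. \tag{11}$$

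*Step 3: truncation.* Choose an even, nonnegative Schwartz function $\kappa$ of integral one such that
$$\chi(t)=\int\kappa(u)\cos(tu)\,du$$
is nonnegative and vanishes for $|t|\ge1$. One can take for $\chi$ a normalized convolution of an even, nonnegative smooth bump with itself.

For $R_0>1$, let $\tilde\psi$ be the normalized multiplier with coefficients
$$\tilde\lambda_{ih}=\frac{\lambda_{ih}}{\log R_0}\int_{R_0}^{R_0^2}\chi(h/R)\,\frac{dR}R,\qquad h\ge1.$$
It has finite length, and $\tilde\psi_i\to\psi_i$ uniformly as $R_0\to\infty$. We need to control $\tilde b_i=(\tilde\psi_i-\tilde\psi_1)/\theta^2$.

Fix $i$, and write $f=\psi_i-\psi_1$ and $b=b_i$. Multiplying the coefficient of $|1-z^h|^2$ in $f$ by $\chi(h/R)$ produces the function
$$f_R(\theta)=\int\kappa(u)\,[f(\theta+u/R)-f(u/R)]\,du.$$
Let $\theta>0$ and $t=R\theta$. The constants below are independent of $R$ and $\theta$. For $t\ge1$,
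$$\begin{aligned}\frac{f_R(\theta)}{\theta^2}&=\int\kappa(u)\big[(1+u/t)^2b(\theta+u/R)-(u/t)^2b(u/R)\big]du\\&=\int\kappa(u)b(\theta+u/R)\,du+O(1/t).\end{aligned}$$
For $t<1$, a change of variables and the evenness of $f$ and $\kappa$ give
$$\begin{aligned}\frac{f_R(\theta)}{\theta^2}&=\int\frac{\kappa(u+t)+\kappa(u-t)-2\kappa(u)}{2t^2}\,u^2b(u/R)\,du\\&=\int\tfrac12u^2\kappa''(u)\,b(u/R)\,du+O(t).\end{aligned}$$
The error terms have bounded integrals with respect to $dR/R=dt/t$.

The kernel $\frac12u^2\kappa''(u)$ has integral one but changes sign. The averaging in $R$ removes this difficulty. On any compact interval of positive $R$, the integrals of $b(u/R)$ and $b(1/R)$ with respect to $dR/R$ differ by at most $2\|b\|_\infty\big|\log|u|\big|$. This bound is integrable against $|u^2\kappa''(u)|$. Consequently,

$$\tilde b_i(\theta)=\mathbb E\,b_i(\theta')+O(1/\log R_0), \tag{12}$$

where $\theta'$ is the following random variable. Draw $R$ with density $1/(R\log R_0)$ on $[R_0,R_0^2]$ and, independently, $u$ with density $\kappa$. Put $\theta'=1/R$ if $R\theta<1$, and $\theta'=\theta+u/R$ otherwise.

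The law of $\theta'$ does not depend on $i$ and has no atom at zero. Moreover, $|\theta'-\theta|\le(1+|u|)/R_0$. By (12), uniform continuity and (11),
$$\begin{aligned}\tilde\psi_1(\theta)G(\theta)+\sum_i\tilde b_i(\theta)M_i(\theta)&=\mathbb E\Big[\psi_1(\theta')G(\theta')+\sum_ib_i(\theta')M_i(\theta')\Big]+o(1)\\&\preceq(-\eta\,\omega(\theta)+o(1))I\end{aligned}$$
as $R_0\to\infty$, uniformly in $\theta\in(0,\pi]$. On this interval $\omega\ge4/\pi^2$. Thus, for large $R_0$, the multiplier $\tilde\psi$ satisfies (10) there with $\eta/2$ in place of $\eta$. Symmetry, continuity and periodicity extend this to all $\theta$. $\square$

## 4. Convergence with relative errors

Fix $m\ge1$. Given a solution of (3) and a constant solution $(\xi^*,x^*,v^*)$, define
$$\zeta^k=(\xi^{k-m},x^{k-m},\dots,x^{k-1}),\qquad\zeta^*=(\xi^*,x^*,\dots,x^*).$$
The vector $\zeta^k$ determines $\xi^k$ and $v^{k-m},\dots,v^{k-1}$ linearly. Write
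$$g_i(j,l)=\langle x_i^j-x_i^l,v_i^j-v_i^l\rangle,$$
where $l$ may also be the symbol $*$. We use two combinations of these terms:
$$q_k=\sum_i\Big[g_i(k,*)+\sum_{h=1}^m\lambda_{ih}\,g_i(k,k-h)\Big],$$
$$S_k=\sum_i\Big[\sum_{j=1}^m\gamma_{ij}\,g_i(k-j,*)+\sum_{1\le j<l\le m}\gamma_{ijl}\,g_i(k-j,k-l)\Big].$$

**Definition 3.** A *certificate* consists of an integer $m\ge1$, a positive definite matrix $P$, a number $\eta>0$ and nonnegative coefficients $\lambda,\gamma$ such that $\Phi_k=\|\zeta^k-\zeta^*\|_P^2+S_k$ satisfies

$$\Phi_{k+1}+q_k+\eta\|\zeta^{k+1}-\zeta^k\|^2\le\Phi_k \tag{13}$$

for all solutions and all constant solutions of (3).

Inequality (13) compares quadratic forms in the free variables $(\zeta^k-\zeta^*,x^k-x^*)$. It holds in every $X$ if it holds in $\mathbb R$. For fixed $m$, it is a linear matrix inequality in $P,\eta,\lambda,\gamma$.

We need the Kalman–Yakubovich–Popov lemma in the following form; see [18].

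**Lemma 3.** *Let $(\mathcal A,\mathcal B)$ be a controllable pair of real matrices, where $\mathcal A$ has no eigenvalue of modulus one. Let $F(\zeta,w)$ be a real quadratic form whose Hermitian extension is nonpositive whenever $z\zeta=\mathcal A\zeta+\mathcal Bw$ with $|z|=1$. Then there is a real quadratic form $V$ such that*
$$V(\mathcal A\zeta+\mathcal Bw)+F(\zeta,w)\le V(\zeta)\quad\text{for all real }\zeta,w.$$

The form $V$ need not be positive. The next proof shows that in our setting it is the sum of a positive definite form and a nonnegative combination of the $g_i$.

**Lemma 4.** *If (5) holds and a normalized multiplier of finite length satisfies (9), then the method has a certificate.*

*Proof.* Take $X=\mathbb R$ and the constant solution zero. Choose $m\ge1$ so that $\lambda_{ih}=0$ for $h>m$.

By (6), we have $\zeta^{k+1}=\mathcal A\zeta^k+\mathcal Bw^k$ for suitable matrices. By (5), the spectral radius of $\mathcal A$ is less than one. The pair is controllable, since we can first steer $\xi$ and then prescribe $m$ values of $x$.

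The solutions of $z\zeta=\mathcal A\zeta+\mathcal Bw$ are $\zeta=(z^{-m}\xi,z^{-m}x,\dots,z^{-1}x)$, where $(\xi,x,v)$ is a $z$-mode. On them, the form $F=q_k+\eta|\zeta^{k+1}-\zeta^k|^2$ takes the value
$$\sum_i\psi_i(\theta)\operatorname{Re}(\overline{x_i}v_i)+\eta|1-z|^2(|\xi|^2+m|x|^2).$$
This is nonpositive for $\eta=\eta'/m$. Lemma 3 therefore gives a quadratic form $V$ such that $\Phi_k=V(\zeta^k)$ satisfies (13).

For a square summable real sequence $(y^k)_{k\ge-m}$, put
$$E_i(y)=\sum_{k\ge0}\Big[(y^k)^2+\sum_{h=1}^m\lambda_{ih}(y^k-y^{k-h})^2\Big].$$
Let $\Pi_i$ be the minimum of $E_i$ over $(y^k)_{k\ge0}$. The minimum is attained and is a quadratic form in $y^{-1},\dots,y^{-m}$. Like any such form, it can be written as
$$\Pi_i(y)=\sum_j\gamma_{ij}(y^{-j})^2+\sum_{j<l}\gamma_{ijl}(y^{-j}-y^{-l})^2.$$

The coefficients are nonnegative, by an argument of Beurling and Deny [3]. Applying $\max(\cdot,0)$ or $\min(\cdot,1)$ to all entries does not increase $E_i$, and so does not increase $\Pi_i$. Thus, for coordinate vectors $e_j\ne e_l$ and $t>0$,
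$$\Pi_i(e_j)\le\Pi_i(e_j-te_l),\qquad\Pi_i(\mathbf1)\le\Pi_i(\mathbf1+te_j).$$
Differentiating at $t=0$ gives $\gamma_{ijl}\ge0$ and $\gamma_{ij}\ge0$. Use these coefficients to define $S_k$.

Now take any $\zeta^0$. For each $i$, choose $(w_i^k)_{k\ge0}$ to minimize $E_i(w_i)$, given the past values of $w_i$ determined by $\zeta^0$. By (5) and (6), the resulting solution is square summable. With $a=x+v$ we have $4x_iv_i=a_i^2-w_i^2$, and hence
$$\sum_{k\ge0}q_k=\frac14\sum_i[E_i(a_i)-E_i(w_i)]\ge\frac14\sum_i[\Pi_i(a_i)-\Pi_i(w_i)]=S_0.$$
Summing (13) and using $\zeta^k\to0$, we obtain
$$V(\zeta^0)-S_0\ge\eta\sum_{k\ge0}|\zeta^{k+1}-\zeta^k|^2.$$
Since $\zeta^k\to0$, the right side is positive unless $\zeta^0=0$. The left side therefore defines the required positive definite matrix $P$. $\square$

The next lemma collects two standard facts. The second is proved by the argument used in [23] for the Douglas–Rachford method.

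**Lemma 5.** *Let a solution of (3) satisfy $v_i^k\in T_i^{\epsilon_k}(x_i^k)$, where the $T_i$ are maximal monotone. Then $g_i(j,l)\ge-2(\epsilon_j+\epsilon_l)$. If, in addition, the solution is bounded, $\epsilon_k\to0$ and $\xi^{k+1}-\xi^k\to0$, then all its weak cluster points are fixed points.*

*Proof.* Let $(p,r)$ be the midpoint of $(x_i^j,v_i^j)$ and $(x_i^l,v_i^l)$. By Minty's theorem there are $y$ and $u\in T_i(y)$ with $y+u=p+r$. Then
$$0\ge\langle p-y,r-u\rangle\ge-\tfrac12(\epsilon_j+\epsilon_l)-\tfrac14g_i(j,l),$$
which is the first assertion.

For the second, $(A-I)\xi^k+Bx^k\to0$. Hence the distance from $(\xi^k,x^k,v^k)$ to the closed subspace of constant solutions tends to zero. On that subspace $\langle x,v\rangle=0$, so $\langle x^k,v^k\rangle\to0$ by boundedness.

A weak cluster point $(\hat\xi,\hat x,\hat v)$ is thus a constant solution, and $\langle x^k,v^k\rangle\to\langle\hat x,\hat v\rangle$. For $u_i\in T_i(y_i)$ we may pass to the limit in $\langle x^k-y,v^k-u\rangle\ge-n\epsilon_k$. Maximality of $T_1\times\dots\times T_n$ then gives $\hat v_i\in T_i(\hat x_i)$. $\square$

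We are now ready for the main result.

**Theorem 1.** *For a consistent and controllable method, the following are equivalent:*

1. *the method is robustly convergent;*
2. *(5) holds, and for some $\sigma>0$ there is no $\sigma$-cycle;*
3. *(5) holds, and (8) holds with some $\eta>0$ and a normalized multiplier of finite length;*
4. *the method has a certificate.*

*In this case there is a $\sigma>0$ with the following stronger property. If (1) is solvable and a nonnegative summable sequence is added to $\epsilon_k$ in (4), then every run still converges weakly to a fixed point, and $\sum_k\|\xi^{k+1}-\xi^k\|^2<\infty$.*

*Proof.* We have seen that 1 implies (5), and a cycle does not converge. Thus 1 implies 2. Lemmas 1 and 2 show that 2 implies 3, and Lemmas 2 and 4 show that 3 implies 4.

Assume 4. Consider a run with $\epsilon_k=\sigma\|\xi^{k+1}-\xi^k\|^2+\delta_k$, where $\delta_k\ge0$ and $\sum\delta_k<\infty$. Take any fixed point as the constant solution. Then $g_i(k,*)\ge-\epsilon_k$. By Lemma 5, both $q_k$ and $S_{k+1}$ are bounded below by $-\nu_k$, where $\nu_k$ is a fixed multiple of $\epsilon_{k-m}+\dots+\epsilon_k$.

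Summing (13) gives
$$\|\zeta^{N+1}-\zeta^*\|_P^2+\eta\sum_{k=m}^N\|\zeta^{k+1}-\zeta^k\|^2\le\Phi_m+c_1\sum_{k=0}^N\epsilon_k.$$
Also, $\|\xi^{k+1}-\xi^k\|^2\le c_2\|\zeta^{k+1}-\zeta^k\|^2$ for $k\ge m$. The positive constants $c_1,c_2$ depend only on the method and the certificate.

Take $\sigma=\eta/(2c_1c_2)$. The relative errors with $k\ge m$ can then be absorbed on the left. It follows that $\{\zeta^k\}$ is bounded and that the sequences $\|\zeta^{k+1}-\zeta^k\|^2$, $\epsilon_k$ and $\nu_k$ are summable.

Now $\Phi_k$ is bounded and
$$\Phi_{k+1}+(q_k+\nu_k)\le\Phi_k+\nu_k.$$
So $\Phi_k$ converges and $q_k\to0$. Each $g_i(k,k-h)$ tends to zero because the increments do. Hence $\sum_ig_i(k,*)\to0$, and each term of this sum tends to zero because it is at least $-\epsilon_k$. Thus $S_k\to0$, and $\|\zeta^k-\zeta^*\|_P$ converges for every fixed point.

By Lemma 5 and the vanishing of the increments, every weak cluster point of $\{\zeta^k\}$ is the vector $\zeta^*$ of some fixed point. Opial's lemma [16] states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak cluster points lie in the set. Applying it in the norm $\|\cdot\|_P$ proves 1 and the last assertion. $\square$

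Note that for $n=1$ a normalized multiplier is a positive scalar function and can be dropped. Apply this to (2) with $\sum_j\alpha_j=1$, storing the last $m$ values of $x$ and $v$. Assume that the polynomials
$$\rho(z)=z^m-\sum_j\alpha_jz^{m-j},\qquad\tau(z)=z^m+\sum_j\beta_jz^{m-j}$$
have no common zero. Condition 3 then says that the zeros of $\rho+c\tau$ lie in the open unit disc and that $\operatorname{Re}(\rho\bar\tau)\ge\eta|1-z|^2$ on the unit circle for some $\eta>0$. This is a strict form of A-stability.

## 5. Two examples with two mappings

Let $R_i=2(I+T_i)^{-1}-I$. In the notation used above, $v_i\in T_i(x_i)$ means that $w_i=R_i(a_i)$, where $a=x+v$ and $w=x-v$. A method with $n=2$ is consistent when its constant solutions are described by $a_1=w_2$ and $a_2=w_1$. Controllability and (5) can be checked with $w$ as the input, as in (6).

*Example 1.* For $\beta>0$, insert an extrapolation between the two reflections of the Douglas–Rachford method:
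$$r^k=R_1(s^k),\qquad s^{k+1}=\tfrac12s^k+\tfrac12R_2\big(r^k+\beta(r^k-r^{k-1})\big).$$
This method is robustly convergent if and only if $\beta<1$. However, even for $X=\mathbb R$, no norm on the state $\xi^k=(s^k,r^{k-1})$ makes the iteration nonexpansive for all $T_1,T_2$.

*Proof.* The method is consistent and controllable, and $A_0$ has eigenvalues $\frac12$ and $0$. Its modes satisfy $a_1=w_2/(2z-1)$ and $a_2=(1+\beta-\beta/z)w_1$, and $|\xi|$ is comparable to $|w|$. Four times the sum in (8) equals
$$\Big[\psi_2\big(1+\beta(1+\beta)|1-z|^2\big)-\psi_1\Big]|w_1|^2+\Big[\frac{\psi_1}{1+2|1-z|^2}-\psi_2\Big]|w_2|^2.$$
Both brackets can be negative only if $\beta(1+\beta)<2$, that is, $\beta<1$. In that case (8) holds for some $\eta>0$ with $\psi_2=1$ and $\psi_1=1+\lambda|1-z|^2$, where $\beta(1+\beta)<\lambda<2$.

For the last claim, take $R_1=R_2=I$ or $R_1=R_2=-I$. Both resulting iteration maps fix zero. If they were nonexpansive in a common norm, alternating them would give bounded sequences. But alternating them gives $s^{k+1}=(1+\frac\beta2)s^k+\frac\beta2s^{k-1}$, which has unbounded solutions. $\square$

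*Example 2.* Consider the method
$$\begin{aligned}r^k&=R_1(s^k),&\qquad4t^k+3t^{k-1}&=7(4r^k-3r^{k-1}),\\ u^k&=R_2(t^k),&7(4y^k-3y^{k-1})&=4u^k+3u^{k-1},\\ s^{k+1}&=\tfrac14s^k+\tfrac34y^k.\end{aligned}$$
With the state $(s^k,\ t^{k-1}+7r^{k-1},\ u^{k-1}+7y^{k-1})$, it is consistent and controllable. With exact resolvents it converges whenever $T_1$ and $T_2$ have linear graphs. Nevertheless, it has a $0$-cycle of period five in $\mathbb R^2$.

*Proof.* If the $R_i$ are linear, then $y^k-R_2r^k=\frac34(y^{k-1}-R_2r^{k-1})$ for $k\ge1$. Thus $s^{k+1}=Us^k+e^k$, where $U=\frac14I+\frac34R_2R_1$ and $\sum\|e^k\|<\infty$. The powers of a linear averaged mapping converge strongly [2, Chapter 5]. Hence $s^k$ converges, and the other variables follow from their stable recursions.

For the cycle, identify $\mathbb R^2$ with $\mathbb C$. Put
$$z=e^{2\pi\mathrm i/5},\qquad\varphi=\frac{1+\sqrt5}2,\qquad F(\zeta)=7\,\frac{4\zeta-3}{4\zeta+3}.$$
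The linear equations of the method are satisfied by
$$s^k=z^k,\quad r^k=z^{2k}/\varphi,\quad t^k=F(z^2)r^k,\quad y^k=\tfrac13(4z-1)z^k,\quad u^k=F(z)y^k.$$
Any two distances between distinct fifth roots of unity have ratio at most $\varphi$. So the assignment $s^k\mapsto r^k$, $0\mapsto0$ is nonexpansive. The assignment $t^k\mapsto u^k$, $0\mapsto0$ is nonexpansive too, because
$$\frac{9|F(z^2)|^2}{|4z-1|^2|F(z)|^2}=9.08\ldots>\varphi^4=6.85\ldots$$
By Kirszbraun's theorem both assignments extend to nonexpansive mappings of the plane. These are the reflections $R_i$ of maximal monotone mappings with $0\in T_i(0)$. $\square$

## 6. The case of minimal memory

Let $n\ge2$ and $d=n-1$. Consistency with $x=0$ shows that $C$ maps $\ker(A-I)$ onto $\mathbf1^\perp$. Hence $A=I$, and $C$ is injective with range $\mathbf1^\perp$. Consistency with $x=\mathbf1$ gives $B\mathbf1=0$ and $\mathbf1^{\mathsf T}L\mathbf1=0$. Controllability says that $B$ has rank $n-1$.

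Define
$$W=-CB,\qquad Q=L+L^{\mathsf T}-W,\qquad K(z)=L+\frac W{z-1}.$$
The matrix $W$ has kernel $\mathbb R\mathbf1$ and range $\mathbf1^\perp$. For $z\ne1$, the $z$-modes are given by an arbitrary $x$, with $\xi=Bx/(z-1)$ and $v=-K(z)x$.

If $W$ is symmetric, let $W^\dagger$ be its pseudoinverse and put $V(\xi)=\langle C\xi,W^\dagger C\xi\rangle$. Since $C\xi^{k+1}=C\xi^k-Wx^k$, every solution of (3) satisfies

$$V(\xi^{k+1})=V(\xi^k)-2\langle x^k,v^k\rangle-\langle x^k,Qx^k\rangle. \tag{14}$$

**Theorem 2.** *For a consistent and controllable method with $d=n-1\ge1$, the following are equivalent:*

1. *the method is $0$-convergent;*
2. *every $0$-run converges when $X=\mathbb R^{2n}$ and the $T_i$ are maximal monotone with linear graphs;*
3. *$W$ is symmetric positive semidefinite, and for each $z\ne1$ on the unit circle there is a nonnegative diagonal matrix $\Psi$ with $\Psi K(z)+K(z)^{\mathsf H}\Psi\succ0$.*

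*These conditions imply $Q\succeq0$. The method is robustly convergent if and only if $W$ and $Q$ are both symmetric positive semidefinite of rank $n-1$.*

*Proof.* Clearly 1 implies 2.

Assume 2 and fix $z\ne1$. Let $Z$ be a Hermitian positive semidefinite matrix of trace one. Write $Z_{ij}=x_j^{\mathsf H}x_i$ with $x_i\in\mathbb C^n=\mathbb R^{2n}$, and set $v=-K(z)x$. Then
$$p_i(Z):=-\operatorname{Re}(K(z)Z)_{ii}=\langle x_i,v_i\rangle.$$

Suppose that all the $p_i(Z)$ are nonnegative. Then $\|x_i-v_i\|\le\|x_i+v_i\|$, so some complex linear nonexpansive mapping $R_i$ takes $x_i+v_i$ to $x_i-v_i$. For the corresponding $T_i$, the sequence $z^k(\xi,x,v)$ with $\xi=Bx/(z-1)$ is a nonconvergent $0$-run, contrary to 2. Therefore the compact convex set of all vectors $p(Z)$ misses $\mathbb R^n_+$. Strict separation gives the matrix $\Psi$ in 3.

We next derive two consequences of the existence of these matrices. Normalize them to have trace one, and let $\theta\to0$ along a sequence for which $\Psi\to\Psi_0$. We have
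$$0\prec\Psi K+K^{\mathsf H}\Psi=\Psi(L-\tfrac12W)+(L-\tfrac12W)^{\mathsf T}\Psi-\tfrac{\mathrm i}2\cot\tfrac\theta2\,(\Psi W-W^{\mathsf T}\Psi).$$
The diagonal entries stay bounded, and hence so do all entries. Thus $\Psi_0W=W^{\mathsf T}\Psi_0$. It follows that $\Psi_0\mathbf1$ is orthogonal to the range of $W$, so $\Psi_0=I/n$. Therefore $W$ is symmetric, and taking real parts gives $Q\succeq0$.

For $T_i=I$, condition 2 gives $\xi^k\to0$, while (14) shows that $V(\xi^k)$ is nonincreasing. Hence $V\ge0$ and $W\succeq0$. This proves 3.

Now assume 3. Then $V$ is the square of a Hilbert norm, and $Q\succeq0$ by the argument just given. Take a $0$-run and a fixed point.

Apply (14) to their difference, and also to the difference between the run and its translate by $h$ steps. We find that $V(\xi^k-\xi^*)$ and $V(\xi^{k+h}-\xi^k)$ are nonincreasing, and that
$$g_i(k,*)\to0,\qquad g_i(k+h,k)\to0.$$
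The pair $(x^k,v^k)$ is a Lipschitz function of $\xi^k$. So the sequence $y^k=(\xi^k-\xi^*,x^k-x^*,v^k-v^*)$ is bounded.

Choose a sequence of integers $N\to\infty$ along which all the following averages converge. By the matrix form of Herglotz's theorem,
$$\lim\frac1N\sum_{k=1}^N\langle y_j^{k+h},y_l^k\rangle=\int z^hZ_{jl}(z)\,d\nu(z),$$
where $\nu$ is a finite measure on the unit circle and $Z(z)$ is positive semidefinite of trace one. Since $y^k$ solves (3), the range of $Z(z)$ consists of $z$-modes for $\nu$-almost every $z$.

Let $Z_{x_iv_i}$ be the entry corresponding to the components $x_i$ and $v_i$. The measure $\operatorname{Re}Z_{x_iv_i}\,d\nu$ is even in $\theta$, because the averages are real. Its integrals against $1$ and $|1-z^h|^2$ are the limiting averages of $g_i(k,*)$ and $g_i(k+h,k)$, which vanish. Hence this measure is zero.

On the other hand, condition 3 gives $\sum_i\Psi_{ii}\operatorname{Re}Z_{x_iv_i}(z)<0$ for almost every $z\ne1$. Thus $\nu$ is concentrated at $z=1$.

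It follows that the averages of $\|\xi^{k+1}-\xi^k\|^2$ tend to zero along our sequence. Since $V(\xi^{k+1}-\xi^k)$ is nonincreasing, $\xi^{k+1}-\xi^k\to0$. Lemma 5 and Opial's lemma show that $\xi^k$ converges weakly. A fixed point is determined by its first component, so the whole run converges weakly to a fixed point. This proves 1.

Finally, suppose that the method is robustly convergent. Then $W$ is symmetric positive semidefinite by 3. Apply (8), with the normalized multiplier of Theorem 1, to a mode with real $x$, and let $\theta\to0$. This gives $Q\succeq2\eta B^{\mathsf T}B$. Since $\mathbf1^{\mathsf T}Q\mathbf1=0$, the rank of $Q$ is $n-1$.

Conversely, the stated conditions on $W$ and $Q$ give $Q\succeq2\eta B^{\mathsf T}B$ for some $\eta>0$. This is (8) with $\psi_i\equiv1$. For $T_i=I$, (14) shows that $V$ decreases strictly at every nonzero state, which gives (5). Theorem 1 completes the proof. $\square$

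Note that for $n=2$ the condition $Q\succeq0$ forces $Q\mathbf1=0$, and so $L_{11}=L_{22}$. Condition 3 then reduces to $0<W_{11}<2L_{11}$. We recover Ryu's characterization [20] of the relaxed Douglas–Rachford method.

By (14), the robustly convergent methods with $d=n-1$ are averaged, and so are of the type studied in [24, 4, 1]. With exact resolvents there are further convergent methods, already for $n=3$.

*Example 3.* Let $q=(5,-4,-1)^{\mathsf T}$ and
$$L=\begin{bmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{bmatrix},\qquad W=3I-\mathbf1\mathbf1^{\mathsf T}-\tfrac1{21}qq^{\mathsf T}.$$
Take $d=2$, $A=I$ and any factorization $W=-CB$. The method is $0$-convergent, but it is not $\sigma$-convergent for any $\sigma>0$.

*Proof.* The eigenvalues of $W$ are $0,1,3$, and the method is consistent and controllable. Since $Q=qq^{\mathsf T}/21$ has rank one, the method is not robustly convergent.

Let $\Delta=\operatorname{diag}(q)$, and let $x\in\mathbb C^3$ be nonzero with $q^{\mathsf T}x=0$. Then $Wx=(L+L^{\mathsf T})x$, and $x^{\mathsf H}\Delta Wx=3x^{\mathsf H}\Delta x$ is real. Substituting $x_3=5x_1-4x_2$, we obtain
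$$\operatorname{Re}\,x^{\mathsf H}\Delta K(z)x=\tfrac12\sum_{i<j}(q_i-q_j)\operatorname{Re}(\overline{x_i}x_j)=15|x_1|^2-15\operatorname{Re}(\overline{x_1}x_2)+6|x_2|^2>0.$$
Thus $\Delta K+K^{\mathsf H}\Delta$ is positive definite on the kernel of $Q=K+K^{\mathsf H}$. For each $z\ne1$, the matrix $\Psi=I+t\Delta$ therefore satisfies condition 3 of Theorem 2 when $t>0$ is small enough. $\square$
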